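\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{hyp}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The price of local minima in multivariable\\ quasi-convex Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately extremum seeking can locate the minimiser of a static cost of $n$ variables in the presence of local minima. The cost is assumed to lie within a known distance $A$ of a Lipschitz quasi-convex function, which grows with modulus $\alpha$ along the rays leaving its minimiser. We design a randomised sampled-data scheme whose error after $T$ measurements is $O\big(\alpha^{-1}(A)\,(1+n/\ln T)\big)$, provided that $T$ exceeds a polynomial, of high degree, in $n$ and in the logarithm of the normalised Lipschitz constant. We then prove that this error, capped by the radius of the search domain, is optimal among all algorithms up to a universal factor. The lower bound holds for every superadditive, locally Lipschitz $\alpha$, once the admitted Lipschitz constant exceeds an explicit value. The analysis replaces averaging with estimates on the volume of the sublevel sets.
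\end{abstract}

\section{Introduction}

Extremum Seeking (ES) optimises an unknown cost by perturbing its argument with a \emph{dither} and observing the response. Its local and non-local stability properties were established in \cite{KW,TNM}. Later developments include the use of a decaying dither amplitude to pass over local extrema \cite{TNMA}, sampled-data schemes built on numerical optimisers \cite{Khong}, and multivariable designs whose average system is the gradient flow of a smoothed cost \cite{Williams}.

A dither of finite amplitude can ignore features of the cost that would stop a gradient method. Mimmo, Marconi and Notarstefano made this quantitative for costs of one variable. In \cite{MMN1} they treated quasi-convex costs with saddle points, described by a growth modulus $\alpha$. In \cite{MMN2} they also allowed local minima, by asking only that the cost be within $A$ of such a function. For superadditive $\alpha$, their average system reaches a neighbourhood of the minimiser whose radius is of the order of $\ell:=\alpha^{-1}(A)$, however large or steep the cost is. Their argument uses the order of the real line, and it leaves open what can be achieved with several variables.

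The closest multivariable results come from the optimisation literature. For costs within $A$ of a \emph{convex} function, simulated annealing reaches a cost error of order $nA$ in polynomial time \cite{BLNR}. After the first lower bound of \cite{SV}, it was shown in \cite{RL} that, at high accuracy, this is optimal for polynomial budgets up to logarithmic factors. Polynomial algorithms are also known for quasi-convex \cite{BV} and star-convex \cite{LV} costs that are measured exactly or with high precision. To our knowledge, the depth of the local minima that can be tolerated in a quasi-convex cost has not been determined.

This paper makes two contributions.

First, we introduce a randomised scheme, called Threshold-ES, for the $n$-dimensional version of the class of \cite{MMN1,MMN2}. With $T$ measurements it attains the error $O(\ell(1+n/\ln T))$, as soon as $T$ exceeds a fixed polynomial in $n$ and in the logarithm of the normalised Lipschitz constant. The scheme must know $A$, but it needs neither $\alpha$ nor the magnitude of the cost.

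Second, we prove that no algorithm does better, apart from a universal factor and from the trivial error given by the radius of the domain. This holds for every budget and every superadditive, locally Lipschitz $\alpha$, if the admitted Lipschitz constant is above an explicit value. Under these conditions, a large enough polynomial budget loses a factor of the exact order $n/\ln n$ with respect to the scalar theory, and the scalar accuracy requires exponentially many measurements. For convex costs and sufficiently small $A$, the two bounds also close the logarithmic gap left in \cite{RL}.

Several ingredients are borrowed. Descending through sublevel sets by uniform sampling is the principle of pure adaptive search \cite{ZS} and of nested sampling \cite{Skilling}. Shaping the steps by an ensemble of points is used in \cite{GW}. Entropy dissipation was used to prove local mixing, without global mixing, in \cite{BCESZ,CWZZ}, and \cite{CDV} samples star-shaped bodies that have a large convex kernel. What we add is a pair of thresholds that removes the effect of arbitrary local minima on the samples, and a stopping rule in which the lack of progress certifies that the minimiser is near.

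Section \ref{sec:Prob} formulates the problem and states the main result. Section \ref{sec:Alg} presents the Threshold-ES and its guarantee. Section \ref{sec:Worst} describes the costs that give the lower bound, and Section \ref{sec:Concl} collects some final comments. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:Prob}

Let $\B:=\{x\in\R^n:|x|\le r_0\}$, where $n\ge1$, $r_0>0$ and $|\cdot|$ is the Euclidean norm. The unknown cost $h:\B\to\R$ is subject to two assumptions.

\begin{hyp}\label{hyp:1}
The function $h$ is Borel measurable. There exist $A,L>0$ and an $L$-Lipschitz function $m:\B\to\R$, with convex sublevel sets, such that
\[
|h(x)-m(x)|\le A\qquad\forall\,x\in\B .
\]
\end{hyp}

We denote by $x^\star$ a minimiser of $m$.

\begin{hyp}\label{hyp:2}
There exists a class-$\mathcal K_\infty$ function $\alpha$ such that, for all $x_2\in\B$ and all $x_1$ on the segment $[x^\star,x_2]$,
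\[
m(x_2)-m(x_1)\ge\alpha(|x_2-x_1|).
\]
\end{hyp}

Throughout the paper we write
\begin{equation}\label{eq:ell}
\ell:=\alpha^{-1}(A),\qquad \Lambda:=\lceil\ln(1+Lr_0/A)\rceil .
\end{equation}

\begin{rem}
For $n=1$ these are the conditions of \cite[Assumption 2]{MMN2} on a bounded interval. The function $m$ may have saddle points, and $h$ may have any number of local minima. Since $m(x)-m(x^\star)\ge2\alpha(|x-x^\star|/2)$, every global minimiser of $h$ is within $2\ell$ of $x^\star$.
\end{rem}

An \emph{algorithm with budget $T$} measures $h$ at no more than $T$ points of $\B$ and then returns an estimate $\hat x$. Each choice may depend on the previous measurements and on internal randomness. Given $(n,r_0,A,L,\alpha)$, let $\epsilon^\star(T)$ be the infimum of the $\epsilon$ for which some algorithm with budget $T$ guarantees
\[
\PP\big(|\hat x-x^\star|\le\epsilon\big)\ge 2/3
\]
for all pairs $(h,m)$ that fulfil Assumptions \ref{hyp:1}--\ref{hyp:2}.

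For the lower bound we ask $\alpha$ to be locally Lipschitz and \emph{superadditive}, namely $\alpha(s+s')\ge\alpha(s)+\alpha(s')$. Every convex $\alpha$ has both properties. Superadditivity is natural here, because the increments of $m$ add up along a ray. We set
\begin{equation}\label{eq:L0}
L_0:=8n\,\operatorname{Lip}\big(\alpha|_{[0,\,8nr_0]}\big).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha$ be superadditive and locally Lipschitz, let $L\ge L_0$, and let $T\ge(100\,n\Lambda)^{100}$. Then
\begin{equation}\label{eq:law}
c\,\min\Big\{r_0,\ \ell\Big(1+\frac{n}{\ln T}\Big)\Big\}\ \le\ \epsilon^\star(T)\ \le\ C\,\min\Big\{r_0,\ \ell\Big(1+\frac{n}{\ln T}\Big)\Big\},
\end{equation}
with $c=1/25000$ and $C=808$.
\end{theorem}

The upper bound follows from Corollary \ref{cor:upper} and from the trivial estimate $\hat x=0$. It needs no restriction on $\alpha$ or $L$ other than the one on $T$. The lower bound is Theorem \ref{thm:lower}, which holds for all $T\ge2$.

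For instance, take $\alpha(s)=\mu s^p$ with $p\ge1$, and $L=L_0$. Then $Lr_0/A=p\,(8nr_0/\ell)^p$, so that $\Lambda$ is logarithmic in $nr_0/\ell$. If also $\ln T\le n$, the largest $A$ that is compatible with an accuracy $\epsilon<c\,r_0$ is of order $\mu\,(\epsilon\ln T/n)^p$, with constants that depend only on $p$.

The same two bounds give the optimal cost error in the convex case.

\begin{corollary}\label{cor:convex}
Let $Lr_0\ge16n^2A$ and $T\ge(100\,n\Lambda)^{100}$. Consider the pairs that fulfil Assumption \ref{hyp:1} with $m$ convex. The best bound on $m(\hat x)-m(x^\star)$ that a budget $T$ can guarantee with probability $2/3$ lies between $cA(1+n/\ln T)$ and $CA(1+n/\ln T)$.
\end{corollary}

\subsection{Comments on smoothing- and annealing-based analyses}

When $n\ge2$, smoothing the cost with a dither of fixed shape produces a bias that grows with the Lipschitz constant. Consider
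\[
m(x)=\max\{x_1,\ M|x_2|-x_1\},\qquad M>8 .
\]
This function is convex, and it fulfils Assumption \ref{hyp:2} with $x^\star=0$ and $\alpha(s)=s/2$. Let $u$ be uniform on $[-1,1]^2$. For every $x_2$ we have $|x_2+\delta u_2|>\delta/4$ with probability at least $3/4$. Hence
\[
\frac{\partial}{\partial x_1}\,\EE\,m(x+\delta u)\le-\frac12\qquad\text{whenever }x_1\le\delta\Big(\frac M8-1\Big).
\]
The smoothed cost thus has no critical point within $\delta(M/8-1)$ of $x^\star$. This is why our scheme adapts the shape of the dither.

The annealing analysis of \cite{BLNR} does adapt to the shape of the cost. However, it rests on the log-concavity of the Gibbs densities of $m$, which fails for quasi-convex functions. The two problems also have different answers. Take $\alpha(s)=s^2$, $\ln T\le n$ and $r_0$ large, under the hypotheses of Theorem \ref{thm:main}. If $m$ is convex, Corollary \ref{cor:upper} locates $x^\star$ within $O\big(\sqrt{An/\ln T}\big)$. If $m$ is only quasi-convex, the optimal error is of order $\sqrt A\,n/\ln T$.

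\section{The Threshold-ES Algorithm}\label{sec:Alg}

The scheme has a single tuning parameter, an integer $Q\ge100n$, from which we define
\begin{equation}\label{eq:par}
N:=Q^4,\quad U:=Q^{12},\quad H:=Q^{87},\quad \delta:=Q^{-20},\quad \lambda:=1-Q^{-1/n}.
\end{equation}
The exponents are chosen to keep the proofs short, and they have not been optimised.

A \emph{reading} at $x\in\B$ is $y(x):=h(x)+\xi$. The variable $\xi$ is drawn afresh each time from a fixed law on $[-A,A]$ without atoms, for instance the uniform one. Its only purpose is to break ties. For $x\notin\B$ we set $y(x):=+\infty$ and take no measurement. The dithers $u_k\in\R^n$ are independent and have independent entries. Each entry is the sum of two independent variables with density $\cos^2(\pi s/2)$ on $[-1,1]$.

Given a level $t\in\R$ and $n+2$ points $p,p_0,\dots,p_n$, let $F:=[\,p_1-p_0,\dots,p_n-p_0\,]$. The fast dynamics of the scheme are
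\begin{equation}\label{eq:walk}
x_{k+1}=\begin{cases}x_k+\delta Fu_k&\text{if }y(x_k+\delta Fu_k)\le t+4A,\\ x_k&\text{otherwise,}\end{cases}\qquad x_0=p .
\end{equation}
A \emph{run} iterates \eqref{eq:walk} for $\tau$ steps, with $\tau$ uniform on $\{1,\dots,H\}$, and then takes a new reading $y$ at $x_\tau$. The run is \emph{successful} if $y\le t$, in which case it yields the pair $(x_\tau,y)$.

The slow dynamics start from $t_0:=+\infty$ and go through at most $\lfloor Q/2\rfloor$ stages $j=0,1,\dots$, each made of the following steps.
\begin{enumerate}
\item Form a \emph{batch} of $N+1$ pairs. If $j=0$, take independent uniform points of $\B$, with one reading each. If $j\ge1$, make $U$ independent runs at level $t_j$, and take the pairs of the first $N+1$ successful ones.
\item Let $t_{j+1}$ be the $(n+3)$-th smallest reading among the first $N$ pairs.
\item If $t_{j+1}>t_j-4A$, stop and return as $\hat x$ the point of the last pair.
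\item Otherwise, among the first $N$ pairs, select the $n+2$ whose reading is smaller than $t_{j+1}$. Their points, in order of appearance, become the new $p,p_0,\dots,p_n$.
\end{enumerate}
If a batch cannot be completed, or if the stages are exhausted, the scheme aborts and returns $0$. It takes at most $(Q/2)\,U(H+1)\le Q^{100}$ measurements.

The two thresholds have different roles. The set that \eqref{eq:walk} can explore may be disconnected and may contain traps. However, it contains the convex set $\{m\le t+2A\}$, on which every move is accepted. The final test $y\le t$ discards all the runs that end outside this convex set, wherever they were trapped.

To make this precise, define
\[
a_t(x):=\PP(y(x)\le t),\qquad a_{+\infty}:=\one_\B,\qquad V(t):=\int a_t(x)\,dx .
\]
Since $|y(x)-m(x)|\le2A$ on $\B$, we have
\begin{equation}\label{eq:sandwich}
\one_{\{m\le t-2A\}}\le a_t\le\one_{\{m\le t+2A\}} .
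\end{equation}
When $V(t)>0$, let $\Pi_t$ be the law of $(X,y(X))$, with $X$ uniform on $\B$, conditioned on $y(X)\le t$. Under $\Pi_t$ the point has density $a_t/V(t)$. We call \emph{ideal scheme} the one in which the batch of stage $j$ consists of $N+1$ fresh independent draws from $\Pi_{t_j}$. It plays the part that the average system plays in classical ES.

\begin{lemma}\label{lem:ideal}
Let Assumption \ref{hyp:1} hold and let $Q\ge100\,n\Lambda$. With probability at least $1-3/(2Q)$, the output of the ideal scheme satisfies
\begin{equation}\label{eq:stall}
m(\hat x)-m\big(\hat x+\lambda(x^\star-\hat x)\big)<8A .
\end{equation}
\end{lemma}

The reason is that the ideal scheme stops only when lowering the level by $4A$ destroys almost all of the volume $V$. A point that violates \eqref{eq:stall} survives this lowering if it is contracted towards $x^\star$, and the contraction divides volumes only by $Q$. Such points must therefore be rare. The next lemma shows that the actual batches are close to the ideal ones.

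\begin{lemma}\label{lem:batch}
Let Assumption \ref{hyp:1} hold and let $Q\ge100n$. Let $t\in\R$ be such that $V(t)>0$ and $V(t+4A)\le Q^5V(t)$, and let $p,p_0,\dots,p_n$ be independent with density $a_t/V(t)$. Then the law of the batch at level $t$, with abortion counted as a separate outcome, is within $2Q^{-2}$ of $\Pi_t^{\otimes(N+1)}$ in total variation.
\end{lemma}

The two lemmas yield the following guarantee, which does not need Assumption \ref{hyp:2}.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{hyp:1} hold and let $Q\ge100\,n\Lambda$. The Threshold-ES takes at most $Q^{100}$ measurements, and its output satisfies \eqref{eq:stall} with probability at least $1-3/Q$.
\end{theorem}

These three results are proved in Appendices \ref{app:ideal}--\ref{app:upper}.

\begin{corollary}\label{cor:upper}
Let Assumption \ref{hyp:1} hold, let $T\ge(100\,n\Lambda)^{100}$ and take $Q=\lfloor T^{1/100}\rfloor$. The Threshold-ES has budget $T$ and, with probability at least $1-3/Q$:
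\begin{itemize}
\item[a)] if Assumption \ref{hyp:2} holds, then $|\hat x-x^\star|\le8\ell\,(1+101\,n/\ln T)$;
\item[b)] if $m$ is convex, then $m(\hat x)-m(x^\star)\le8A\,(1+101\,n/\ln T)$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $1-e^{-s}\ge s/(1+s)$ for $s\ge0$, and $T<(Q+1)^{100}\le Q^{101}$. Hence $1/\lambda\le1+n/\ln Q\le1+101\,n/\ln T$. For item a), split the segment in \eqref{eq:stall} into eight equal parts. Assumption \ref{hyp:2} gives $8\alpha(\lambda|\hat x-x^\star|/8)<8A$, that is, $|\hat x-x^\star|<8\ell/\lambda$. For item b), convexity shows that the left side of \eqref{eq:stall} is at least $\lambda(m(\hat x)-m(x^\star))$.
\end{proof}

\begin{rem}
Suppose that the sensor adds independent zero-mean Gaussian noise of variance $\nu^2>0$. Use as a reading the mean of $\lceil2\nu^2A^{-2}\ln(2Q^{101})\rceil$ measurements. The law of its noise is within $Q^{-101}$, in total variation, of the same law conditioned on $[-A,A]$. Hence \eqref{eq:stall} still holds, with probability at least $1-4/Q$.
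\end{rem}

\section{Worst-Case Costs}\label{sec:Worst}

This section shows that the factor $n/\ln T$ is inherent in the problem. Let $\alpha$ be superadditive and locally Lipschitz, and let $\Theta(s):=\operatorname{sign}(s)\,\alpha(|s|)$. We use functions $m=\Theta\circ f$ with $f$ convex. When $\alpha'(0)=0$, the level $\{f=0\}$ consists of critical points of $m$, like the saddle point in the example of \cite{MMN1}. A perturbation of size $A$ flattens the cost around this level, and the way further down is hidden among exponentially many corners.

Put
\begin{equation}\label{eq:kd}
k:=\lceil\log_2(8T)\rceil,\qquad d:=\lfloor n/k\rfloor,
\end{equation}
and suppose for the moment that $d\ge8$. Arrange the first $kd$ coordinates of $w\in\R^n$ in $k$ blocks $(w_{i1},\dots,w_{id})$. Let $\mathcal S$ be the set of the $w$ such that $w_{ij}\ge0$, $\sum_jw_{ij}\le1$ for each $i$, and all the remaining coordinates vanish. For $\omega\in\{1,\dots,d\}^k$, let $e_\omega$ be the vertex of $\mathcal S$ with $w_{i\omega_i}=1$ for all $i$. Define
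\begin{equation}\label{eq:hard}
\begin{aligned}
g_\omega(w)&:=\max\Big\{-\min_{i\le k}w_{i\omega_i},\ (d+1)\dist(w,\mathcal S)-1\Big\},\\
f_\omega(x)&:=4\rho\,g_\omega\big(\sqrt k\,x/\rho\big),\qquad \rho:=\min\{r_0,\ \ell d/96\}.
\end{aligned}
\end{equation}
The minimiser of $\Theta\circ f_\omega$ is $\rho e_\omega/\sqrt k$. To see through the perturbation, a measurement must put a weight larger than $2/d$ on the right coordinate of every block, and this has probability at most $2^{-k}$. Appendix \ref{app:lower} turns this observation into the following result.

\begin{theorem}\label{thm:lower}
Let $\alpha$ be a superadditive, locally Lipschitz class-$\mathcal K_\infty$ function, and let $n\ge1$, $T\ge2$ and $A,r_0>0$. For every algorithm with budget $T$ there exists a pair $(h,m)$ that fulfils Assumptions \ref{hyp:1}--\ref{hyp:2} with $L=L_0$, and for which
\[
\PP\Big(|\hat x-x^\star|\le\frac1{25000}\min\Big\{r_0,\ \ell\Big(1+\frac n{\ln T}\Big)\Big\}\Big)\le\frac12 .
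\]
Moreover, $h$ is smooth, $x^\star$ is its unique global minimiser, and $m$ is convex if $\alpha$ is linear.
\end{theorem}

The hard costs thus also have the smoothness and the uniqueness asked in \cite[Assumption 1]{MMN1}.

\begin{proof}[Proof of Corollary \ref{cor:convex}]
The upper bound is item b) of Corollary \ref{cor:upper}. For the lower bound, apply Theorem \ref{thm:lower} with $\alpha(s)=\mu s$ and $\mu=L/(8n)$, so that $L_0=L$. Then $m(\hat x)-m(x^\star)\ge\mu|\hat x-x^\star|$, while $\mu\ell=A$ and $\mu r_0\ge2nA\ge A(1+n/\ln T)$.
\end{proof}

\section{Conclusions}\label{sec:Concl}

Under the hypotheses of Theorem \ref{thm:main}, the optimal accuracy of ES on a quasi-convex cost perturbed by at most $A$ is of order $\min\{r_0,\ \alpha^{-1}(A)(1+n/\ln T)\}$. The uniformity found in one variable survives in $\R^n$, since the Lipschitz constant does not affect the accuracy and enters the required budget only through its logarithm. The dimension, instead, has a price that no algorithm avoids.

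The Threshold-ES establishes what is possible, but the tuning \eqref{eq:par} is far too conservative for practical use. It remains open to lower the degree of the polynomial, to find the exact constant in \eqref{eq:law}, and to treat bounded disturbances that react to the past measurements.

\appendix

\section{Proof of Lemma \ref{lem:ideal}}\label{app:ideal}

Since $\xi$ has no atoms, $V$ is continuous, and $V(y)/V(t)$ is uniform on $[0,1]$ under $\Pi_t$. The elementary properties of order statistics give the following facts for each stage $j$ that the ideal scheme reaches.
\begin{itemize}
\item[(i)] Given $t_0,\dots,t_j$, the ratio $R_j:=V(t_{j+1})/V(t_j)$ is distributed as the $(n+3)$-th smallest of $N$ independent uniform variables.
\item[(ii)] Given $t_0,\dots,t_{j+1}$, the points selected in step 4 are independent with density $a_{t_{j+1}}/V(t_{j+1})$.
\item[(iii)] Given $t_0,\dots,t_{j+1}$, the point of the last pair has density $a_{t_j}/V(t_j)$.
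\end{itemize}
By (i), the conditional second moment of $R_j$ is $\frac{(n+3)(n+4)}{(N+1)(N+2)}\le20n^2Q^{-8}\le Q^{-6}$. Markov's inequality, and a union bound over the sets of $n+3$ indices, give conditionally on $t_0,\dots,t_j$
\begin{equation}\label{eq:R}
\PP(R_j>Q^{-2})\le Q^{-2},\qquad \PP(R_j<Q^{-5})\le(NQ^{-5})^{n+3}\le Q^{-4}.
\end{equation}
Let $\mathcal G$ be the event that $R_j\le Q^{-2}$ at all the stages reached. Then $\PP(\mathcal G)\ge1-1/(2Q)$.

\emph{On $\mathcal G$ the scheme stops at step 3.} Suppose that stages $j$ and $j+1$ are both completed without stopping. Every reading is at least $m(x^\star)-2A$, so that $t_j\ge t_{j+2}+8A\ge m(x^\star)+6A$. On the set $x^\star+e^{-\Lambda}(\B-x^\star)\subseteq\B$ we have $m\le m(x^\star)+2Lr_0e^{-\Lambda}\le m(x^\star)+2A$. By \eqref{eq:sandwich}, $a_{t_j}=1$ on this set. Therefore
\[
e^{-n\Lambda}\le V(t_j)/V(t_0)\le Q^{-2j},
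\]
which forces $j<n\Lambda$. The scheme thus stops within $n\Lambda+2\le\lfloor Q/2\rfloor$ stages.

\emph{The output satisfies \eqref{eq:stall}.} Let $\phi(x):=x+\lambda(x^\star-x)$. This map sends $\B$ into $\B$, and its Jacobian determinant is $(1-\lambda)^n=1/Q$. Let $E:=\{x\in\B:m(x)-m(\phi(x))\ge8A\}$. If $x\in E$ and $a_t(x)>0$, then $m(x)\le t+2A$ and $m(\phi(x))\le t-6A$. By \eqref{eq:sandwich}, $a_{t-4A}(\phi(x))=1$. Hence, for all $t\in\R$,
\begin{equation}\label{eq:contract}
\int_Ea_t(x)\,dx\le\int a_{t-4A}(\phi(x))\,dx=Q\,V(t-4A).
\end{equation}
The event that the scheme stops at stage $j$ with $R_j\le Q^{-2}$ is determined by $t_0,\dots,t_{j+1}$. On this event $t_j$ is finite and $V(t_j-4A)\le V(t_{j+1})\le Q^{-2}V(t_j)$. By (iii) and \eqref{eq:contract}, the conditional probability that $\hat x\in E$ is at most $1/Q$. These events are disjoint and they cover $\mathcal G$. So \eqref{eq:stall} fails with probability at most $1/(2Q)+1/Q$. \qed

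\section{Proof of Lemma \ref{lem:batch}}\label{app:batch}

Let $\varphi(x):=\delta^{-n}\prod_i\cos^2(\pi x_i/(2\delta))$ on $[-\delta,\delta]^n$, and $\varphi:=0$ elsewhere. This is an even $C^1$ density, and $q:=\varphi*\varphi\le\delta^{-n}$ is the density of $\delta u_k$. A direct computation gives
\begin{equation}\label{eq:fisher}
\int_{\{\varphi>0\}}\frac{(e\cdot\nabla\varphi)^2}{\varphi}\,dx=\frac{\pi^2}{\delta^2}\qquad\text{for every unit vector }e .
\end{equation}
We use the Payne--Weinberger inequality \cite{PW,Beb}. It states that if $K$ is a convex body of diameter at most $D$ and $g$ is $C^1$ with mean $b$ on $K$, then $\int_K(g-b)^2\le(D/\pi)^2\int_K|\nabla g|^2$. We first derive a version for finite differences.

\begin{lemma}\label{lem:poincare}
Let $K\supseteq[0,1/n]^n$ be a convex body of diameter at most $D$. Let $o$ be the centre of this cube, and let $K^\circ:=o+(1-4n\delta)(K-o)$. Then $K^\circ+[-2\delta,2\delta]^n\subseteq K$ and, for every bounded Borel function $g$,
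\[
\min_{b\in\R}\int_{K^\circ}(g-b)^2dx\le\Big(1+\frac{D^2}{\delta^2}\Big)\,\mathcal E_K(g),
\]
where $\mathcal E_K(g):=\frac12\iint_{K\times K}(g(x)-g(x'))^2q(x-x')\,dx\,dx'$.
\end{lemma}

\begin{proof}
Let $K':=o+(1-2n\delta)(K-o)$. Since $[-\delta,\delta]^n\subseteq2n\delta(K-o)$, convexity gives
\[
K^\circ+[-\delta,\delta]^n\subseteq K',\qquad K'+[-\delta,\delta]^n\subseteq K .
\]
Let $\bar g(z)$ and $v(z)$ be the mean and the variance of $g$ under the density $\varphi(\cdot-z)$. Write $v(z)$ as half the mean square difference of two independent samples, and integrate in $z$. By the second inclusion, $\int_{K'}v\le\mathcal E_K(g)$. Moreover,
\[
\nabla\bar g(z)=-\int\big(g(x)-\bar g(z)\big)\nabla\varphi(x-z)\,dx .
\]
The Cauchy--Schwarz inequality and \eqref{eq:fisher} give $|\nabla\bar g|^2\le\pi^2v/\delta^2$. If $b$ is the mean of $\bar g$ on $K'$, the Payne--Weinberger inequality yields $\int_{K'}(\bar g-b)^2\le(D/\delta)^2\mathcal E_K(g)$. By the first inclusion, $\int_{K'}\varphi(x-z)\,dz=1$ for $x\in K^\circ$. Hence
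\[
\int_{K^\circ}(g-b)^2dx\le\int_{K'}\int(g(x)-b)^2\varphi(x-z)\,dx\,dz=\int_{K'}\big(v+(\bar g-b)^2\big)\,dz ,
\]
and the claim follows.
\end{proof}

We now prove Lemma \ref{lem:batch}. Write $a:=a_t$, $\bar a:=a_{t+4A}$, $V:=V(t)$ and $\mu(dx):=\bar a(x)\,dx$. Let $K:=\{x\in\B:m(x)\le t+2A\}$, which is compact and convex. By \eqref{eq:sandwich} and the hypothesis,
\begin{equation}\label{eq:K}
a\le\one_K\le\bar a\le1,\qquad V\le\vol K\le\mu(\R^n)\le Q^5V .
\end{equation}
The bound $n\le Q/100$ is used without further mention.

\emph{Step 1: the shape of the dither.} Almost surely, $p_0,\dots,p_n$ are affinely independent points of $K$. Fix $i\in\{1,\dots,n\}$ and condition on the $p_l$ with $l\ne i$. Let $g$ be an affine function that vanishes at these points, scaled so that $\max_K|g|=1$. The $i$-th coordinate of $F^{-1}(x-p_0)$ is then $g(x)/g(p_i)$.

The range of $g$ on $K$ has length at least $1$. Each section $K\cap\{g=s\}$ is the base of two cones contained in $K$, whose apices are a maximiser and a minimiser of $g$. Comparing volumes shows that the density of $g$, under the uniform law on $K$, is at most $n$. By \eqref{eq:K},
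\[
\PP\big(|g(p_i)|\le Q^{-9}\big)\le Q^5\cdot2nQ^{-9}.
\]
Thus, except with probability $2n^2Q^{-4}\le Q^{-2}/5000$, the map $x\mapsto F^{-1}(x-p_0)$ sends $K$ into $[-Q^9,Q^9]^n$.

Fix such $p_0,\dots,p_n$ and work in the new coordinates, keeping the same symbols. The relations \eqref{eq:K} are preserved, $p$ still has density $a/V$, and the steps proposed in \eqref{eq:walk} have density $q$. The set $K$ contains the standard simplex, and hence $[0,1/n]^n$. Lemma \ref{lem:poincare} applies with $D=2\sqrt n\,Q^9$, and
\begin{equation}\label{eq:const}
1+\frac{D^2}{\delta^2}\le5nQ^{58},\qquad \vol(K\setminus K^\circ)\le4n^2\delta\vol K\le\eta V,\qquad \eta:=\frac{Q^{-13}}{2500}.
\end{equation}

\emph{Step 2: the transition operator.} The operator of the Markov chain \eqref{eq:walk} is
\[
Pg=(1-q*\bar a)\,g+q*(\bar ag).
\]
It is self-adjoint on $L^2(\mu)$, and $\mu$ is invariant. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\mu)$,
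\begin{align*}
\langle g,Pg\rangle&=\int(1-q*\bar a)\,g^2\,d\mu+\int\big(\varphi*(\bar ag)\big)^2dx\ \ge\ 0,\\
\langle g,(I-P)g\rangle&=\frac12\iint(g(x)-g(x'))^2q(x-x')\,\bar a(x)\bar a(x')\,dx\,dx'\ \ge\ \mathcal E_K(g).
\end{align*}
In particular $0\preceq P\preceq I$. The end point of a run is governed by $\bar P:=H^{-1}\sum_{k=1}^HP^k$.

\emph{Step 3: runs succeed often enough.} A run started at $p$ succeeds with probability $\sigma(p):=\bar Pa(p)$. Let $g:=a\,\one_{\{\sigma\le Q^{-7}\}}$. The operator $\bar P$ is self-adjoint and positive semidefinite, and it fixes the constants. Therefore
\[
\frac{\big(\int g\,d\mu\big)^2}{\mu(\R^n)}\le\langle g,\bar Pg\rangle\le\langle g,\sigma\rangle\le Q^{-7}\int g\,d\mu .
\]
Since $\bar a=1$ wherever $a>0$, this and \eqref{eq:K} give
\begin{equation}\label{eq:succ}
\PP\big(\sigma(p)\le Q^{-7}\big)=\frac1V\int g\,d\mu\le Q^{-2}.
\end{equation}

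\emph{Step 4: the end point is nearly uniform on $K$.} By \eqref{eq:const}, $\PP(p\notin K^\circ)\le\eta$. Fix $p\in K^\circ$. The first proposal lies in $K$, so it is accepted. Hence, for $k\ge1$, the point $x_k$ has a density $f_k\le\delta^{-n}$ with respect to $\mu$, where $f_1=q(\cdot-p)$ and $f_{k+1}=Pf_k$. Let $S_k:=\int f_k\ln f_k\,d\mu$. Then $S_1\le20n\ln Q$ and, by Jensen's inequality and \eqref{eq:K},
\[
S_k\ge-\ln\mu(\R^n)\ge-\ln\big(Q^5(2Q^9)^n\big)\ge-15n\ln Q .
\]

We bound the decrease of $S_k$ as in \cite{Miclo}. Every bounded random variable $Z\ge0$ satisfies
\[
\EE[Z\ln Z]-\EE Z\,\ln\EE Z\ge\EE Z-(\EE\sqrt Z)^2 .
\]
Indeed, by homogeneity we may take $\EE Z=1$, and then Jensen's inequality gives $\EE[Z\ln Z]\ge-2\ln\EE\sqrt Z\ge1-(\EE\sqrt Z)^2$. Apply this to $f_k$ under each transition law, and integrate with respect to $\mu$. Since $P^2\preceq P$,
\[
S_k-S_{k+1}\ge\big\langle\sqrt{f_k},(I-P^2)\sqrt{f_k}\big\rangle\ge\mathcal E_K\big(\sqrt{f_k}\big).
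\]
It follows that $\sum_{k=1}^H\mathcal E_K(\sqrt{f_k})\le35n\ln Q$.

Let $b_k$ be the mean of $\sqrt{f_k}$ on $K^\circ$, so that $b_k^2\vol K^\circ\le\int_{K^\circ}f_k\,dx\le1$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:poincare},
\[
\int_{K^\circ}|f_k-b_k^2|\,dx\le2\Big(\int_{K^\circ}\big(\sqrt{f_k}-b_k\big)^2dx\Big)^{1/2}\le2\Big(5nQ^{58}\,\mathcal E_K\big(\sqrt{f_k}\big)\Big)^{1/2}.
\]
Let $\bar f_p$ and $\beta_p$ be the averages of $f_k$ and $b_k^2$ over $k=1,\dots,H$. By concavity of the square root, and since $\ln Q\le Q/20$,
\[
\int_{K^\circ}|\bar f_p-\beta_p|\,dx\le2\Big(\frac{175\,n^2Q^{58}\ln Q}{Q^{87}}\Big)^{1/2}\le\frac{Q^{-13}}{15}.
\]

It remains to control the layer $K\setminus K^\circ$. First, $\beta_p\vol(K\setminus K^\circ)\le\vol(K\setminus K^\circ)/\vol K^\circ\le8n^2\delta\le\eta$. Second, the law of $p$ is dominated by $\mu/V$ and $\mu$ is invariant, so that
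\[
\EE\big[\bar P\one_{K\setminus K^\circ}(p)\big]\le\vol(K\setminus K^\circ)/V\le\eta .
\]
With $\Delta(p):=\int_K|\bar f_p-\beta_p|\,dx$, we conclude that
\begin{equation}\label{eq:err}
\EE\big[\Delta(p)\,\one_{\{p\in K^\circ\}}\big]\le\frac{Q^{-13}}{15}+2\eta\le\frac{Q^{-13}}{10}.
\end{equation}

\emph{Step 5: the batch.} Fix $p\in K^\circ$ with $\sigma(p)>Q^{-7}$, and imagine that the runs continue indefinitely. The pairs of the successful runs are independent and identically distributed, and their points have density $a\bar f_p/\sigma(p)$. We have $\int|a\bar f_p-\beta_pa|\,dx\le\Delta(p)$, and hence also $|\sigma(p)-\beta_pV|\le\Delta(p)$. So this density is within $\Delta(p)/\sigma(p)\le Q^7\Delta(p)$ of $a/V$ in total variation. Given the point, the reading of a successful run has the same law as under $\Pi_t$. The first $N+1$ successful pairs are therefore within $(N+1)Q^7\Delta(p)$ of $\Pi_t^{\otimes(N+1)}$.

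The number of successes in the first $U$ runs is binomial, with mean at least $Q^5\ge2(N+1)$. By Chebyshev's inequality, the scheme aborts with probability at most $4Q^{-5}$.

Finally, average over $p,p_0,\dots,p_n$, and use Step 1, \eqref{eq:succ} and \eqref{eq:err}. The total variation distance is at most
\[
\frac{Q^{-2}}{5000}+\eta+Q^{-2}+4Q^{-5}+2Q^{11}\cdot\frac{Q^{-13}}{10}\le2Q^{-2}.
\]
This proves Lemma \ref{lem:batch}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $J:=\lfloor Q/2\rfloor$. For $1\le j\le J$, let $\Sigma_j$ be the scheme whose stages $0,\dots,j-1$ use ideal batches and whose later stages use runs. Stage $0$ is always ideal, so $\Sigma_1$ is the Threshold-ES and $\Sigma_J$ is the ideal scheme.

The schemes $\Sigma_j$ and $\Sigma_{j+1}$ differ only in the batch of stage $j$. Condition on $t_0,\dots,t_j$ and suppose that this stage is reached. Then $t_j+4A\le t_{j-1}$, and hence
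\[
V(t_j+4A)\le V(t_{j-1})=V(t_j)/R_{j-1}.
\]
By \eqref{eq:R}, the right side is at most $Q^5V(t_j)$, except on an event of probability at most $Q^{-4}$. Outside this event, fact (ii) of Appendix \ref{app:ideal} shows that Lemma \ref{lem:batch} applies. From stage $j$ on, the output of both schemes is the same randomised function of $t_j$ and of the batch. Their outputs are therefore within $2Q^{-2}+Q^{-4}\le3Q^{-2}$ in total variation.

Summing over $j$, the outputs of $\Sigma_1$ and $\Sigma_J$ are within $3/(2Q)$. Lemma \ref{lem:ideal} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Step 1: admissible functions.} Superadditivity gives $\alpha(\ell/i)\le A/i$ for every integer $i\ge1$. It also gives
\[
\Theta(s_2)-\Theta(s_1)\ge\alpha\big((s_2-s_1)/2\big)\qquad\forall\,s_2\ge s_1 .
\]
Indeed, if $s_1$ and $s_2$ have the same sign, the left side is at least $\alpha(s_2-s_1)$. Otherwise, one of $|s_1|,|s_2|$ is at least $(s_2-s_1)/2$.

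Let $f$ be convex and $8n$-Lipschitz, with $|f|\le8nr_0$ on $\B$. Suppose that, for some $z\in\B$,
\begin{equation}\label{eq:sharp}
f(x)-f(z)\ge2|x-z|\qquad\forall\,x .
\end{equation}
By convexity, $f$ has slope at least $2$ along every ray leaving $z$. So $m=\Theta\circ f$ is quasi-convex and $L_0$-Lipschitz on $\B$, and it fulfils Assumption \ref{hyp:2} with $x^\star=z$. It is convex if $\alpha$ is linear. We call such an $m$ \emph{admissible}.

\emph{Step 2: hiding the minimiser.} Let $(m_\omega)$ be a finite family of at least $8T$ admissible functions with distinct minimisers $z_\omega$, and let $m_0$ be continuous. Suppose that, for $\omega$ uniform and for every fixed $x$,
\begin{equation}\label{eq:hide}
\PP\Big(|m_\omega(x)-m_0(x)|>\frac A4\Big)\le\frac1{8T},\qquad \PP\big(|x-z_\omega|\le\epsilon\big)\le\frac14 .
\end{equation}
We claim that every algorithm with budget $T$ has $\PP(|\hat x-x^\star|\le\epsilon)\le1/2$ on some pair $(h_\omega,m_\omega)$ with the properties listed in the theorem.

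Choose smooth functions $\tilde m_0$ and $\tilde m_\omega$ within $A/8$ of $m_0$ and $m_\omega$. Choose a smooth $\chi_\omega$, with values in $[0,1]$, that is $0$ where $|m_\omega-m_0|\le A/4$ and $1$ where $|m_\omega-m_0|\ge A/2$. Then
\[
\tilde h_\omega:=(1-\chi_\omega)\tilde m_0+\chi_\omega\tilde m_\omega
\]
is within $5A/8$ of $m_\omega$. Next, let $\psi_\omega(x):=m_\omega(z_\omega)-3A/4+|x-z_\omega|^2$. Take pairwise disjoint balls $B_\omega$, centred at the points $z_\omega$, on which $|\psi_\omega-m_\omega|\le A$. Take smooth functions $\zeta_\omega$, with values in $[0,1]$, supported in $B_\omega$ and equal to $1$ at $z_\omega$. The cost
\[
h_\omega:=(1-\zeta_\omega)\tilde h_\omega+\zeta_\omega\psi_\omega
\]
is smooth and within $A$ of $m_\omega$. It equals $m_\omega(z_\omega)-3A/4$ at $z_\omega$, and it is larger elsewhere. For every fixed $x$,
\[
\PP\big(h_\omega(x)\ne\tilde m_0(x)\big)\le\frac1{8T}+\PP(x\in B_\omega)\le\frac1{4T}.
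\]

Fix the internal randomness of the algorithm and run it on $\tilde m_0$. This produces at most $T$ points and an output, none of which depends on $\omega$. With probability at least $3/4$, $h_\omega$ agrees with $\tilde m_0$ at all these points, and then the algorithm gives the same output on $h_\omega$. That output is within $\epsilon$ of $z_\omega$ with probability at most $1/4$. The success probability, averaged over $\omega$ and over the internal randomness, is thus at most $1/2$. The claim follows.

\emph{Step 3: the case $d\ge8$.} Take $m_\omega:=\Theta\circ f_\omega$, with $f_\omega$ as in \eqref{eq:hard}, and $z_\omega:=\rho e_\omega/\sqrt k\in\B$. The family has $d^k\ge8T$ members. Each $f_\omega$ is convex and vanishes at $0$, and its Lipschitz constant is at most $4\sqrt k(d+1)\le8n$.

To check \eqref{eq:sharp}, note that $g_\omega\ge-1=g_\omega(e_\omega)$. Let $g_\omega(w)=-1+s$, and let $\bar w$ be the projection of $w$ on $\mathcal S$. Then $|w-\bar w|\le s/9$, and $\bar w_{i\omega_i}\ge1-10s/9$ for all $i$. In each block, the other coordinates of $\bar w$ are non-negative and sum to at most $10s/9$. Hence
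\[
|w-e_\omega|\le\frac s9+\sqrt{2k}\,\frac{10s}9\le2\sqrt k\,s ,
\]
which is \eqref{eq:sharp} after rescaling. So $m_\omega$ is admissible.

Define $m_0$ as $m_\omega$, but with $g_0(w):=\max\{0,(d+1)\dist(w,\mathcal S)-1\}$ in place of $g_\omega$. Note that $-\min_iw_{i\omega_i}\le\dist(w,\mathcal S)$. If $\dist(w,\mathcal S)\ge1/d$, it follows that $g_\omega(w)=g_0(w)$. If $\dist(w,\mathcal S)<1/d$, then $g_0(w)\in[0,1/d]$ and $g_\omega(w)\le1/d$. In this case $g_\omega(w)<-3/d$ forces $\bar w_{i\omega_i}>2/d$ for all $i$. At most half of the coordinates of a block of $\bar w$ exceed $2/d$, so this event has probability at most $2^{-k}\le1/(8T)$. Outside it,
\[
|m_\omega(x)-m_0(x)|\le2\alpha(12\rho/d)\le2\alpha(\ell/8)\le A/4 .
\]
This is the first condition in \eqref{eq:hide}.

For the second, take $\epsilon=\rho/2$. The inequality $|x-z_\omega|\le\rho/2$ reads $|w-e_\omega|^2\le k/4$, where $w=\sqrt k\,x/\rho$. It requires at least $k/2$ blocks of $w$ to be at squared distance less than $1/2$ from the corresponding block of $e_\omega$. In each block, this happens for at most one value of $\omega_i$. By Markov's inequality, the probability is at most $2/d\le1/4$.

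For $T\ge2$ we have $k\le8\ln T$, and therefore
\begin{equation}\label{eq:d}
1+\frac n{\ln T}\le8d+9 .
\end{equation}
As $d\ge8$, the right side is at most $10d$. Thus $\epsilon=\rho/2\ge\min\{r_0,\ \ell(1+n/\ln T)\}/1920$.

\emph{Step 4: the case $d\le7$.} Now let $\rho:=\min\{r_0,\ell/24\}$ and fix a unit vector $e$. For $\omega=0,\dots,8T$, set
\[
z_\omega:=\frac{\omega\rho}{8T}\,e,\qquad f_\omega(x):=2\max\big\{|x-z_\omega|,\ 3|x|-3\rho\big\},\qquad m_\omega:=\Theta\circ f_\omega .
\]
These functions are admissible. We use $m_0$ as the reference and the other $8T$ as the family. All the $f_\omega$ coincide for $|x|\ge2\rho$, and they take values in $[0,6\rho]$ for $|x|\le2\rho$. Hence $|m_\omega-m_0|\le\alpha(\ell/4)\le A/4$ everywhere. A ball of radius $\rho/16$ contains at most $T+1\le2T$ of the points $z_\omega$. So \eqref{eq:hide} holds with $\epsilon=\rho/16$. By \eqref{eq:d}, $1+n/\ln T\le65$, and therefore $\epsilon\ge\min\{r_0,\ \ell(1+n/\ln T)\}/24960$.

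In both cases, Step 2 gives the theorem. \qed

\end{document}
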